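# The price of many classes: sharp minimax rates for cost-sensitive learning on manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the difficulty of cost-sensitive classification on a manifold depends on the cost matrix and on the number of classes $L$. For every family of cost matrices defined by an Orlicz-type constraint on the rows, we determine the worst-case minimax excess risk for all $n$ and $L$, up to constants which depend on neither. We do the same for linear smoothers, which include exact, approximate and randomly projected nearest neighbours. The two rates are the max–min and the min–max of a single function, and they can differ by a power of $L$. For a two-level hierarchical cost, in dimension $\gamma$ with Hölder exponent $\alpha$, every linear smoother needs of order $(L^2/\log L)^{\gamma/(2\alpha+\gamma)}$ times as many examples as an optimal learner. The minimax rate is attained by letting each entry of the cost matrix select its own number of neighbours.

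## 1. Introduction

Under Hölder and margin conditions, the nearest neighbour method converges at the minimax rate of Audibert and Tsybakov (2007), as shown by Chaudhuri and Dasgupta (2014). Reeve and Brown (2017) extended this theory to manifolds, approximate neighbours and general cost matrices. They showed that the optimal rate is $n^{-s(1+\beta)}$, where $s=\alpha/(2\alpha+\gamma)$ and $\beta$ is the margin exponent.

Their bounds match in $n$ only. The upper bound carries a factor between $L$ and $L^{2+\beta}$, the lower bound does not track $L$, and they raised the dependence on $L$ as an open problem. It matters because non-uniform costs arise naturally in large taxonomies, where a near miss deserves partial credit.

We settle this problem. Consider costs in $[0,1]$ for which two wrong answers to the same true label differ in cost by at most $a$. For $n\ge L^{1/s}$, the worst-case factor multiplying $n^{-s(1+\beta)}$ is as follows.

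| | Factor |
|---|---|
| Upper bound of Reeve and Brown (2017) | $L\,(1+aL)^{1+\beta}$ |
| Best nearest neighbour rule (exact order) | $\left[(1+aL)^{1-2s}(1+a^2\log L)^{s}\right]^{1+\beta}$ |
| Best learner (exact order) | $\left[1+aL^{1-2s}(\log L)^{s}\right]^{1+\beta}$ |

The last two rows differ, so no sharper analysis of the nearest neighbour method can reach the minimax rate. Our contributions are these.

- We determine the minimax rate over a general family of cost matrices, and identify up to logarithmic factors the quantity which governs a single matrix with arbitrary fixed charges for predictions (Section 4).
- We determine the rate of the best linear smoother, and show that it can be polynomially worse (Section 5).
- We give a multi-scale approximate nearest neighbour rule which attains the minimax rate (Section 6).

Sections 2 and 3 contain the background. Complete proofs are in Appendices A to D.

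## 2. Background I: Cost-sensitive classification on manifolds

### 2.1. The classification problem

We use the model of Reeve and Brown (2017). Let $\mathcal M\subset\mathbb R^d$ be a compact smooth submanifold with dimension $\gamma$, reach $\tau$ and volume measure $V_{\mathcal M}$. Write $B_r(x)$ for the open Euclidean ball. A distribution $\mathbb P$ on $\mathcal M\times\{1,\dots,L\}$, where $L\ge2$, has marginal $\mu$ and conditional probability vector $\eta(x)$. We observe independent pairs $(X_t,Y_t)\sim\mathbb P$ for $t=1,\dots,n$.

The entry $\phi_{ij}\geq 0$ of the cost matrix $\Phi$ is the cost of answering $i$ when the truth is $j$. The matrix is *reasonable* if $\phi_{jj}<\phi_{ij}$ whenever $i\ne j$ (Elkan, 2001). For a probability vector $\pi$, the *regret* of label $i$ is
$$D_\Phi(i,\pi)=(\Phi\pi)_i-\min_{i'}(\Phi\pi)_{i'}.$$
The *margin* $M_\Phi(\pi)$ is the smallest non-zero regret. It is $\infty$ if all labels tie, in agreement with the usual binary margin condition. The excess risk of a classifier $f$ is $\int D_\Phi(f(x),\eta(x))\,d\mu(x)$.

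**Definition 2.1 (Measure class)** The class $\mathcal P_\Phi$ consists of the distributions with the following properties.

- *Regularity.* On its support, $\mu$ has a $V_{\mathcal M}$-density with values in $[\nu_{\min},\nu_{\max}]$. Also $V_{\mathcal M}(B_r(x)\cap\operatorname{supp}\mu)\ge c_0V_{\mathcal M}(B_r(x))$ for $x\in\operatorname{supp}\mu$ and $r<r_0$.
- *Hölder condition.* $\|\eta(x)-\eta(x')\|_\infty\le C_\alpha\|x-x'\|_2^\alpha$ for $\mu$-almost all $x,x'$.
- *Margin condition.* $\mu\{x:M_\Phi(\eta(x))\le\zeta\}\le C_\beta\zeta^\beta$ for $0<\zeta<\zeta_{\max}$.

We fix $\alpha\in(0,1)$, $\beta\in(0,\gamma/\alpha)$, $C_\alpha,C_\beta>0$ and $\zeta_{\max}\in(0,1/10]$. As in Theorem 2 of Reeve and Brown (2017), we take $c_0,r_0,\nu_{\min}$ small enough and $\nu_{\max}$ large enough in terms of $\gamma$ and $\tau$.

Let $\mathcal R_n(\Phi)$ be the infimum, over all possibly randomised learners, of the largest expected excess risk over $\mathcal P_\Phi$. The learner knows $\Phi$. We write
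$$\lambda=\frac\alpha\gamma,\qquad s=\frac{\lambda}{1+2\lambda}=\frac{\alpha}{2\alpha+\gamma},\qquad \ell=\lceil\log_2L\rceil .$$
Note that $\lambda(1-2s)=s$ and $2+1/\lambda=1/s$.

### 2.2. Nearest neighbours and linear smoothers

Fix $\theta\ge1$. A family of *$\theta$-approximate neighbours* assigns to each $x$ and $k\le n$ a set $S_k(x)$ of $k$ training indices. The set is chosen without using the labels, and its points lie within $\theta$ times the distance from $x$ to its $k$-th nearest neighbour. With $e(y)$ the $y$-th basis vector, put
$$\hat\eta_k(x)=\frac1k\sum_{t\in S_k(x)}e(Y_t).$$
The approximate $k$-nearest neighbour rule predicts a minimiser of $i\mapsto(\Phi\hat\eta_k(x))_i$.

**Definition 2.2 (Linear smoother)** A linear smoother predicts a minimiser of $i\mapsto(\Phi\hat\eta(x))_i$, where $\hat\eta(x)=\sum_tW_t\,e(Y_t)$. The weight vector $W\in\mathbb R^n\setminus\{0\}$ may depend on $x$, on $X_1,\dots,X_n$, on $\Phi$ and on independent randomness. We write $\mathcal R^{\rm lin}_n(\Phi)$ for the minimax risk among linear smoothers.

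This covers weighted and randomly projected nearest neighbours, kernel rules, local polynomials and kernel ridge regression, when they are tuned without the labels.

Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $\gamma,\tau,\theta$ and the parameters of Definition 2.1. They never depend on $n$, $L$ or the costs.

## 3. Background II: Many classes

### 3.1. Known bounds

Let $\mathrm{Asym}(\Phi)=\max\{|\phi_{ij}-\phi_{i'j}|:i,i'\ne j\}$ and $\Lambda(\Phi)=(L-2)\mathrm{Asym}(\Phi)+2\max_{ij}\phi_{ij}$. Theorem 3 of Reeve and Brown (2017) bounds the expected excess risk of the approximate nearest neighbour rule by a constant times
$$L\,\Lambda(\Phi)^{1+\beta}\,n^{-s(1+\beta)}.$$

For the zero-one loss, Puchkin and Spokoiny (2020) obtained the bound $((\log L)/n)^{s(1+\beta)}$ for nearest neighbours. They also proposed choosing a separate number of neighbours for each class from the data, and proved the bound $(L^3(\log n)/n)^{s(1+\beta)}$ for that procedure. Khim et al. (2020) studied class-weighted nearest neighbours. Cabannes et al. (2021) extended the fast rates in $n$ to general discrete losses. Kamalaruban and Williamson (2018) gave cost-dependent lower bounds for two classes and hypothesis sets of finite VC dimension. We know of no earlier matching bounds in $L$ for general costs in this model.

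### 3.2. Families of cost matrices

After subtracting a constant from each column and rescaling, any reasonable matrix takes the form
$$\phi_{ij}=1-g_{ij},\qquad g_{ii}=1,\qquad 0\le g_{ij}<1\quad(i\ne j).\tag{1}$$
We call $g_{ij}$ the *credit* for answering $i$ when the truth is $j$.

**Definition 3.1 (Credit constraint)** Let $F:[0,1]\to[0,1]$ be non-decreasing and left-continuous, with $F(0)=0$. The family $\mathcal C_F$ consists of the $L\times L$ matrices (1) with $\sum_{j\ne i}F(g_{ij})\le1$ for every $i$. Its *profile* is
$$w_m=\max\{y\in[0,1]:F(y)\le1/m\},\qquad m=1,\dots,L.$$

Thus $1=w_1\ge\dots\ge w_L\geq 0$. The choice $F=0$ gives all matrices (1). The choice $F(y)=y^p$ bounds the $p$-norm of the partial credits in each row, and has $w_m=m^{-1/p}$. The choice $F(y)=\mathbb 1\{y>a\}$ forces $\mathrm{Asym}(\Phi)\le a$, and has $w_m=a$ for $m\ge2$.

### 3.3. Motivating questions

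What should replace the factor $L\Lambda(\Phi)^{1+\beta}$? For which costs is learning with many classes no harder than learning with two? Is the nearest neighbour method still optimal once $L$ is taken into account?

## 4. Minimax rates with many classes

For integers $1\le m\le L$ and $1\le k\le n$ define
$$h(m,k)=m\Big(\frac kn\Big)^{\lambda}+\sqrt{\frac{m\wedge\ell}{k}},\qquad E(m,k)=w_m\min\{1,h(m,k)\}.$$
Informally, $E(m,k)$ is the error incurred when $k$ neighbours are used to evaluate rows which contain $m$ credits of size $w_m$. The biases of the $m$ classes can add up, which gives the first term of $h$. The second term is the largest stochastic error among $L$ such rows. Put
$$\Delta^*=\max_m\min_kE(m,k),\qquad\Delta^{\rm lin}=\min_k\max_mE(m,k).$$

**Theorem 1** *For every $F$ as in Definition 3.1, every $L\ge2$ and every $n\ge1$,*
$$\sup_{\Phi\in\mathcal C_F}\mathcal R_n(\Phi)\asymp(\Delta^*)^{1+\beta}.$$

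The lower bound of Reeve and Brown (2017) perturbs two class probabilities. We spread the perturbation over about $m$ classes. Each probability then moves less, so the Hölder condition permits smaller cells, which contain fewer examples. Taking the rows of $\Phi$ from an error-correcting code gains the further factor $m\wedge\ell$ whilst keeping the margin large. The upper bound follows from Theorem 5 below.

There is also a statement for a single matrix. Given rows $i,i'$ of $\Phi$, let $d^{ii'}_1\ge\dots\ge d^{ii'}_L$ be the numbers $\phi_{ij}-\phi_{i'j}$ in decreasing order. Put
$$w_m(\Phi)=\max_{i,i'}\big(d^{ii'}_m-d^{ii'}_{L+1-m}\big)\quad(m\le L/2),\qquad w_m(\Phi)=0\quad(m>L/2).$$
For $u\in[0,\infty)^L$ let $\Phi^u$ have entries $\phi_{ij}+u_i$, so that $u_i$ is a fixed charge for predicting $i$.

**Theorem 2** *Let $\Phi$ be any cost matrix with $w_1(\Phi)=1$, and let $\Delta(\Phi)=\max_mw_m(\Phi)\min\{1,m^{1-2s}n^{-s}\}$. Then*
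$$\Delta(\Phi)^{1+\beta}\lesssim\sup_u\mathcal R_n(\Phi^u)\lesssim\big(\ell^{1+s}\Delta(\Phi)\big)^{1+\beta}.$$

The constant $\Lambda(\Phi)$ bounds differences of rows in the $1$-norm. Theorem 2 shows that, for large $n$, the appropriate norm is instead the weak $(1+2\alpha/\gamma)$-norm, taken modulo constants.

## 5. The limits of the nearest neighbour method

**Theorem 3** *For every $F$ as in Definition 3.1, every $L\ge2$ and every $n\ge1$,*
$$\sup_{\Phi\in\mathcal C_F}\mathcal R^{\rm lin}_n(\Phi)\asymp(\Delta^{\rm lin})^{1+\beta}.$$
*The upper bound is attained by the approximate $k$-nearest neighbour rule, with $k$ minimising $\max_mE(m,k)$.*

The lower bound uses a matrix with credits on two scales. A few large credits generate noise and call for many neighbours. Many small credits generate bias and call for few. We show that no single weight vector, even a signed one, serves both scales.

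**Corollary 4** *Suppose that $n\ge L^{1/s}$.*

*(1) Let $a\in[0,1]$. Over all matrices with entries in $[0,1]$ and $\mathrm{Asym}(\Phi)\le a$, or over just the reasonable ones,*
$$\sup_\Phi\mathcal R_n(\Phi)\asymp\Big[\frac{1+aL^{1-2s}\ell^s}{n^s}\Big]^{1+\beta},\qquad\sup_\Phi\mathcal R_n^{\rm lin}(\Phi)\asymp\Big[\frac{(1+aL)^{1-2s}(1+a^2\ell)^s}{n^s}\Big]^{1+\beta}.$$

*(2) If $F(y)=y^p$ with $1\le p<\infty$, then $n^s\Delta^{\rm lin}\asymp L^{(1-2s)(1-1/p)}\,\ell^{\,s(1-2/p)_+}$, whereas*
$$n^s\Delta^*\asymp\begin{cases}1&\text{if }p\le\frac{2\alpha+\gamma}{\alpha+\gamma},\\[2pt] \ell^{\,1-s-1/p}&\text{if }\frac{2\alpha+\gamma}{\alpha+\gamma}<p\le\frac{2\alpha+\gamma}{\gamma},\\[2pt] L^{1-2s-1/p}\,\ell^{\,s}&\text{if }p>\frac{2\alpha+\gamma}{\gamma}.\end{cases}$$

Taking $a=0$ shows that the rate for the zero-one loss does not depend on $L$. Part (2) shows that the minimax rate passes from constant to logarithmic to polynomial growth in $L$ at two sharp thresholds. The nearest neighbour rate is polynomial in $L$ as soon as $p>1$.

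**Example.** Take $a=L^{-(1-2s)}\ell^{-s}$. The minimax rate is then that of binary classification. Linear smoothers have the same rate with $n$ replaced by
$$n\big/(L^2/\ell)^{\gamma/(2\alpha+\gamma)}.$$
For large $L$, the matrix which the proof constructs is a simple hierarchy. It has two disjoint groups of $\lfloor L/4\rfloor+1$ labels. A mistake within a group costs $1-a/2$, and any other mistake costs $1$.

## 6. A multi-scale nearest neighbour method

Fix any sequence $1=w_1\ge\dots\ge w_L\ge0$ and any decomposition
$$\phi_{ij}=u_i+v_j-g_{ij},\qquad|g_{ij}|\le1.$$
The *level* $m_{ij}$ of an entry is the largest power of two $m\le L$ with $|g_{ij}|\le w_m$. Put $K=\max_i\sum_j1/m_{ij}$, and note that $K\geq1$. Define
$$\rho_m=m^{1-2s}\Big(\frac{m\wedge\ell}n\Big)^s,\qquad k_m=\Big\lceil\frac{m\wedge\ell}{\rho_m^2}\Big\rceil .$$
At a query point $x$, the multi-scale rule does the following.

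1. Compute $\hat\eta_{k_m}(x)$ for each power of two $m\le L$ with $\rho_m<1$.
2. Compute $\hat G_i=\sum_jg_{ij}\,\hat\eta_{k_{m_{ij}}}(x)_j$, omitting the entries with $\rho_{m_{ij}}\ge1$.
3. Predict a minimiser of $u_i-\hat G_i$.

The rule makes at most $\ell+1$ neighbour queries. It does not form a single estimate of $\eta(x)$, since different rows may estimate the same class probability at different scales.

**Theorem 5** *Define $E$ and $\Delta^*$ from the sequence $w$. For every $\mathbb P\in\mathcal P_\Phi$ the following hold.*

*(1) The multi-scale rule has expected excess risk $\lesssim(K\Delta^*)^{1+\beta}$.*

*(2) For every $k\le n$, the approximate $k$-nearest neighbour rule has expected excess risk $\lesssim(K\max_mE(m,k))^{1+\beta}$.*

By Theorem 3 of Reeve and Brown (2017), a subgaussian projection whose dimension is independent of $n$ and $L$ generates $\theta$-approximate neighbours with high probability, for any $\theta>1$. On that event Theorem 5 applies to neighbours computed in the projected space.

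The proof treats the roughly $\log L$ largest entries of each row separately from the others, as Montgomery-Smith (1990) does for Rademacher sums. The small entries can afford a union bound over the rows. The large entries are controlled for all rows at once, using the fact that class probabilities sum to one.

## 7. Discussion

We have determined how the minimax rate and the nearest neighbour rate depend on the number of classes, and shown that they can differ polynomially. Several questions remain.

Firstly, Theorem 3 does not cover weights chosen from the labels, as in Puchkin and Spokoiny (2020). Secondly, the multi-scale rule needs to know $\alpha/\gamma$, and we have not determined the cost of adaptation. Thirdly, Theorem 2 has a logarithmic gap and takes the worst case over fixed charges, so the exact rate for one prescribed matrix is still open. Finally, our rates are for the usual assumption that each class probability is Hölder. Assuming smoothness in total variation would stop the biases from adding up and would lead to different rates.

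## Appendix A. Lower bounds for arbitrary learners

We first evaluate $\Delta^*$ (Lemma A.1). We then reduce lower bounds to the construction of a few probability vectors (Lemmas A.2 to A.4), by the Assouad-type scheme of Audibert and Tsybakov (2007) and Reeve and Brown (2017). Finally we construct the cost matrices.

**Lemma A.1** *We have $h(m,k)\ge\rho_m$ for all $k$. If $\rho_m<1$, then $m\wedge\ell\le k_m\le n$ and $h(m,k_m)\le3\rho_m$. Consequently*
$$\max_mw_m\min\{1,\rho_m\}\le\Delta^*\le3\max_mw_m\min\{1,\rho_m\}.$$

**Proof** The geometric mean of the two terms of $h(m,k)$, with weights $1-2s$ and $2s$, equals $\rho_m$. This gives the first claim. Both terms equal $\rho_m$ at the real number $\kappa=(m\wedge\ell)/\rho_m^2$. If $\rho_m<1$, then $m\wedge\ell<\kappa<n$ and $\kappa\le k_m\le2\kappa$. The remaining claims follow, since $\lambda<1$. ∎

We use only the following two geometric facts. Part (a) is from Lemma A.6 and the proof of Lemma D.1 of Reeve and Brown (2017). Part (b) is from their Lemmas A.5, A.6 and A.9.

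**Lemma A.2 (Reeve and Brown, 2017)**

*(a) Every regular $\mu$ satisfies $\mu(B_r(x))\gtrsim\min\{r,1\}^\gamma$ for $x\in\operatorname{supp}\mu$ and $r>0$.*

*(b) For every $r>0$ below a constant, there is a regular probability measure whose support is a finite union of compact cells, at mutual Euclidean distance at least $r/2$, each of mass $\lesssim r^\gamma$.*

**Lemma A.3** *There is a constant $\zeta_0>0$ with the following property. Let $0<\varepsilon\le\zeta\le\zeta_0$, and let $\pi^0,\dots,\pi^N$ be probability vectors with*
$$M_\Phi(\pi^0)\ge1/10,\qquad M_\Phi(\pi^a)\ge\zeta,\qquad\|\pi^a-\pi^0\|_\infty\le\varepsilon\qquad(1\le a\le N).$$
*Then there are a marginal $\mu$ and disjoint* active cells*, each of mass $\lesssim\varepsilon^{1/\lambda}$ and of total mass $\gtrsim\zeta^\beta$, such that $\mathbb P\in\mathcal P_\Phi$ whenever $\eta$ equals one of $\pi^1,\dots,\pi^N$ on each active cell and equals $\pi^0$ elsewhere.*

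**Proof** Apply Lemma A.2(b) with $C_\alpha(r/2)^\alpha=2\varepsilon$. The Hölder condition then holds on the support. Each cell has mass $\lesssim\varepsilon^{1/\lambda}\le\zeta^{1/\lambda}$. Since $\beta<1/\lambda$, for small $\zeta_0$ this mass is at most $C_\beta\zeta^\beta/2\le1/2$. We may therefore activate cells until their total mass lies in $[C_\beta\zeta^\beta/2,\,C_\beta\zeta^\beta]$.

Let $\zeta'<\zeta_{\max}$. The set $\{M_\Phi(\eta)\le\zeta'\}$ is empty if $\zeta'<\zeta$, and is contained in the active cells otherwise. So the margin condition holds. ∎

**Lemma A.4** *There is a constant $c_*>0$ with the following property. In Lemma A.3, suppose that $N\ge2$ and that no label is optimal for two of $\pi^1,\dots,\pi^N$. Suppose also that $\chi^2(\pi^a,\pi^0)\le\delta^2$ for all $a$, and that $n\delta^2\varepsilon^{1/\lambda}\le c_*\log N$. Then $\mathcal R_n(\Phi)\gtrsim\zeta^{1+\beta}$.*

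**Proof** Assign the vectors $\pi^1,\dots,\pi^N$ to the active cells independently and uniformly. Fix an active cell $A$, a point $x\in A$, and the assignment on the other cells. For $0\le a\le N$, let $P_a$ be the law of the sample and the learner's randomness when $\eta=\pi^a$ on $A$. For small $c_*$,
$$1+\chi^2(P_a,P_0)\le(1+\mu(A)\delta^2)^n\le N^{1/8}\le1+N/8 .$$
Let $\Omega_a$ be the event that the prediction at $x$ is optimal for $\pi^a$. These events are disjoint for $1\le a\le N$. Two applications of the Cauchy–Schwarz inequality give
$$\frac1N\sum_{a=1}^NP_a(\Omega_a)\le\frac1N+\frac1N\sum_{a=1}^N\sqrt{\frac N8P_0(\Omega_a)}\le\frac12+\frac1{\sqrt8}<\frac78 .$$
Hence the average regret at $x$ is at least $\zeta/8$. Now integrate over the active cells. ∎

**Blocks.** A *block of order $q$* is a set of $2q$ labels, indexed by pairs $(j,\pm1)$ with $1\le j\le q$. For $\sigma\in\{\pm1\}^q$, let $z_\sigma\in\mathbb R^L$ equal $1$ at each $(j,\sigma_j)$, equal $-1$ at each $(j,-\sigma_j)$, and vanish off the block. Given a *height* $b\le1/2$ with $bq\ge4$, we use two kinds of credit row $g_i$.

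- A row with *pattern* $\sigma$ belongs to a label $i$ outside the block. It equals $b$ at each $(j,\sigma_j)$ and $0$ at each $(j,-\sigma_j)$.
- A *neutral* row equals $b/2$ throughout the block if $i$ is outside the block. If $i$ is inside, the row has $g_{ii}=1$ and equals $(bq-1)/(2q-1)$ on the rest of the block.

In both cases the off-diagonal entries on the block lie in $[0,b]$, and the row sums to $bq$ over the block. Moreover,
$$\langle g_i,z_{\sigma'}\rangle=b\langle\sigma,\sigma'\rangle\ \text{ for pattern }\sigma,\qquad|\langle g_i,z_{\sigma'}\rangle|\le1\le\frac{bq}4\ \text{ for a neutral row.}\tag{2}$$
Off-diagonal credits which we do not specify are zero.

**Proof of the lower bound in Theorem 1** Let $m$ maximise $w_m\min\{1,\rho_m\}$, and let $c>0$ be a small constant.

*Case 1: $mw_m<64$.* Since $\rho_m\le mn^{-s}$, we have $\Delta^*\lesssim n^{-s}$. Take the zero-one loss, which lies in $\mathcal C_F$. With $\delta=cn^{-s}$, put
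$$\pi^0=\tfrac12(e(1)+e(2)),\qquad\pi^{1},\pi^2=\pi^0\pm\tfrac\delta2(e(1)-e(2)).$$
Lemma A.4 applies with $\varepsilon=\delta/2$ and $\zeta=\delta$, and gives the claim.

*Case 2: $mw_m\ge64$.* Put $q=\lfloor m/4\rfloor$ and $b=w_m/2$. Then $L\ge m\ge64$, $q\ge m/8$ and $bq\ge4$. Take a block of order $q$ and height $b$.

By Hoeffding's inequality, at most a fraction $e^{-q/8}$ of the sign vectors have inner product above $q/2$ with a given one. The greedy Gilbert–Varshamov construction therefore gives
$$N=\min\{\lceil e^{q/8}\rceil,\lfloor L/2\rfloor\}$$
vectors $\sigma^1,\dots,\sigma^N$ whose pairwise inner products are at most $q/2$. We have $N\geq2$, $\log N\gtrsim m\wedge\ell$ and $2q+N\le L$.

Give these patterns to $N$ labels outside the block, and make all other rows neutral. Each row has at most $2q\le m$ non-zero off-diagonal credits, each at most $w_m/2$. Hence $\Phi\in\mathcal C_F$.

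Let $\pi^0$ be uniform on the block, and put
$$\delta=c\min\{1,\rho_m\},\qquad\pi^a=\pi^0+\frac{\delta}{2q}z_{\sigma^a}.$$
Under $\pi^0$ every label has expected credit $b/2$, so $M_\Phi(\pi^0)=\infty$. By (2), under $\pi^a$ the label with pattern $\sigma^a$ has expected credit $b/2+b\delta/2$, and every other label has at most $b/2+b\delta/4$. We may thus take $\zeta=b\delta/4$ and $\varepsilon=\delta/(2q)\le\zeta$. Finally, $\chi^2(\pi^a,\pi^0)=\delta^2$ and
$$n\delta^2\varepsilon^{1/\lambda}=n\delta^{1/s}(2q)^{-1/\lambda}\le c^{1/s}4^{1/\lambda}(m\wedge\ell).$$
For small $c$, Lemma A.4 applies. Lemma A.1 gives $\zeta\gtrsim\Delta^*$, which completes the proof. ∎

**Proof of the lower bound in Theorem 2** Let $m$ attain $\Delta(\Phi)$, and write $w_m=w_m(\Phi)$. Comparison with the term $m=1$ gives $w_mm^{1-2s}\ge1$. Hence $mw_m\ge1$ and $m\le L/2$.

Let rows $i,i'$ attain $w_m$. Form a block of order $m$ whose labels $(\cdot,+1)$ carry the $m$ largest values of $\phi_{ij}-\phi_{i'j}$, and whose labels $(\cdot,-1)$ carry the $m$ smallest. Let $\pi^0$ be uniform on the block. With $\mathbf 1$ the all-ones sign vector, put
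$$\delta=c\min\{1,m^{1-2s}n^{-s}\},\qquad\pi^1,\pi^2=\pi^0\pm\frac\delta{2m}z_{\mathbf 1}.$$

Choose $u_i,u_{i'}$ so that $i$ and $i'$ tie under $\pi^0$. Make the other charges so large that every other label always has regret at least $1$. Then $\pi^1$ and $\pi^2$ have different unique optimal labels, and margins at least $\zeta=\delta w_m/2$. We have $\varepsilon=\delta/(2m)\le\zeta$, $\chi^2(\pi^a,\pi^0)=\delta^2$ and $n\delta^2\varepsilon^{1/\lambda}\le c^{1/s}$. For small $c$, Lemma A.4 applies to $\Phi^u$, with $\zeta=c\Delta(\Phi)/2$. ∎

## Appendix B. Lower bound for linear smoothers

We need an elementary inequality of Khintchine type.

**Lemma B.1** *Let $Z_1,Z_2,\dots$ be independent symmetric variables in $\{0,\pm1\}$ with $\mathbb P(Z_t\ne0)=1/(2q)$, where $q\in\mathbb N$. Let $W\in\mathbb R^n$.*

*(a) If $q=1$, then $\mathbb E|\sum_tW_tZ_t|\ge\|W\|_2/\sqrt{10}$.*

*(b) For any index set $I$ and any integer $J\ge\max\{q,|I|\}$, we have $\mathbb E|\sum_tW_tZ_t|\ge\sum_{t\in I}|W_t|/\sqrt{10qJ}$.*

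**Proof** Let $S=\sum_ta_tZ_t$, where $a\neq0$ and $\|a\|_\infty^2\le\|a\|_2^2/q$. Then $\mathbb ES^2=\|a\|_2^2/(2q)$ and
$$\mathbb ES^4\le3(\mathbb ES^2)^2+\|a\|_\infty^2\,\mathbb ES^2\le5(\mathbb ES^2)^2.$$
By Hölder's inequality, $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}(\mathbb ES^4)^{-1/2}\ge\|a\|_2/\sqrt{10q}$. This proves (a).

For (b), Jensen's inequality lets us discard the indices outside $I$. Pad the remaining vector with zeros to length $J$. The map $a\mapsto\mathbb E|S|$ is convex, and invariant under permutations and sign changes. It therefore does not increase when we replace every coordinate by $\sum_{t\in I}|W_t|/J$. Apply the first paragraph to this constant vector. ∎

**Proof of the lower bound in Theorem 3**

*Step 1: Choosing two scales.* For real $\kappa\in[1,n]$, consider
$$\max_{m\le\ell}w_m\min\{1,\sqrt{m/\kappa}\}\qquad\text{and}\qquad\max_{m\le L}w_m\min\{1,m(\kappa/n)^\lambda\}.$$
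Both are continuous in $\kappa$ and at most $1$. The first equals $1$ at $\kappa=1$, and the second equals $1$ at $\kappa=n$. Fix $\kappa$ at which they agree. Let $\Delta$ be the common value, and let $m_1,m_2$ be the respective maximisers. Taking $k=\lceil\kappa\rceil$, and using that $w$ is non-increasing, gives $\Delta^{\rm lin}\le3\Delta$. Also $w_{m_1}\sqrt{m_1/\kappa}\ge\Delta\ge\kappa^{-1/2}$, so $m_1w_{m_1}\ge1$.

Suppose that $m_2w_{m_2}<64$, so that $\Delta\le64(\kappa/n)^\lambda$. For $k\le\kappa$ we have $E(m_1,k)\ge\Delta$. For $k\ge\kappa$ we have $E(m_1,k)\ge\min\{w_{m_1},(\kappa/n)^\lambda\}\ge\Delta/64$. Thus $\Delta^*\gtrsim\Delta^{\rm lin}$, and the lower bound in Theorem 1 gives the result.

From now on assume that $m_2w_{m_2}\ge64$. Put $q_2=\lfloor m_2/4\rfloor$ and $b_2=w_{m_2}/2$, so that $q_2\ge\max\{16,m_2/8\}$ and $b_2q_2\ge4$. We distinguish two cases.

- Case 1: $m_1w_{m_1}<64$. Put $q_1=b_1=1$.
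- Case 2: $m_1w_{m_1}\ge64$. Put $q_1=\lfloor m_1/4\rfloor$ and $b_1=w_{m_1}/2$, so that $q_1\geq m_1/8$ and $b_1q_1\ge4$.

In both cases,
$$b_1\min\{1,\sqrt{q_1/\kappa}\}\ge\Delta/64.\tag{3}$$

*Step 2: The matrix and the distributions.* Take disjoint blocks $Q_1,Q_2$ of orders $q_1,q_2$. Let $Q_2^\pm$ be the set of labels $(j,\pm1)$ in $Q_2$, and let $z$ be the vector $z_{\mathbf 1}$ of $Q_2$. Let $\pi^0$ be the equal mixture of the uniform laws on $Q_1$ and $Q_2$. For a small constant $c>0$, put
$$\delta=c\min\{1,m_2(\kappa/n)^\lambda\},\qquad\varepsilon=\frac\delta{4q_2},\qquad\pi^\pm=\pi^0\pm\varepsilon z,\qquad\zeta=\frac{b_2\delta}8=\frac{c\Delta}{16}.$$
Note that $\varepsilon\le\zeta$.

We construct $\Phi\in\mathcal C_F$ with a label $i_\sigma$ for each $\sigma\in\{\pm1\}^{q_1}$. On $Q_1$, the row of $i_\sigma$ will equal $b_1$ at the labels $(j,\sigma_j)$ and $0$ elsewhere. On $Q_2$, it will equal $b_2\mathbb 1_{Q_2^+}$ if $\sigma=\mathbf 1$, and $b_2\mathbb 1_{Q_2^-}$ otherwise.

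In Case 1, let $i_{\pm1}$ be the two labels $(1,\pm1)$ of $Q_1$. Form the two groups $\{i_{\pm1}\}\cup Q_2^\pm$, and give credit $b_2$ between distinct labels of the same group. Then $\Phi\in\mathcal C_F$, since $q_2F(b_2)\le1$. Under each of $\pi^0,\pi^+,\pi^-$, a label of $Q_2$ has probability at most $1/32$. Its expected credit therefore trails that of the label $i_{\pm1}$ in its group by at least $(1-b_2)(1/4-1/32)>1/10$. Labels outside the groups have regret at least $1/4$. The labels $i_{\pm1}$ tie under $\pi^0$, and their expected credits differ by $b_2\delta/2$ under $\pi^\pm$.

In Case 2, choose the labels $i_\sigma$ outside both blocks. There is room, because $\ell\ge m_1\ge64$ gives
$$2q_1+2q_2+2^{q_1}\le\ell/2+L/2+2^{\ell/4}\le L.$$
Make all remaining rows neutral on both blocks, with heights $b_1$ and $b_2$. Then $\Phi\in\mathcal C_F$, since $2q_1F(b_1)+2q_2F(b_2)\le1$. All labels tie under $\pi^0$. Passing to $\pi^\pm$ changes the expected credit of $i_{\mathbf 1}$ by $\pm b_2\delta/4$, and that of every other $i_\sigma$ by $\mp b_2\delta/4$. By (2), the expected credit of a neutral row changes by at most $b_2\delta/16$.

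In both cases $M_\Phi(\pi^0)\ge1/10$ and $M_\Phi(\pi^\pm)\ge\zeta$, and $i_{\mathbf 1}$ is the unique optimal label under $\pi^+$. Apply Lemma A.3, and assign $\pi^+$ or $\pi^-$ to the active cells by independent fair signs. Since $\varepsilon\le2c(\kappa/n)^\lambda$, for small $c$ each active cell has mass at most $\kappa/(2n)$.

*Step 3: The noise from $Q_1$.* Fix $x$ in an active cell, and let $I$ be the set of training indices in that cell. By Markov's inequality and independence, with probability at least $1/4$ the cell has sign $+$ and $|I|\le\kappa$. Condition on this sign, and on features and weights $W$ for which $|I|\le\kappa$. The other signs remain independent and fair. It suffices to show that the smoother rejects $i_{\mathbf 1}$ with conditional probability $\gtrsim1$. Integrating over the active cells then gives risk $\gtrsim\zeta^{1+\beta}\gtrsim(\Delta^{\rm lin})^{1+\beta}$.

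For the labels of $Q_1$, put $\xi_j=\hat\eta(x)_{(j,+1)}-\hat\eta(x)_{(j,-1)}$. Let
$$T=\sum_{j\le q_1}\max\{-\xi_j,0\},\qquad U=\langle z,\hat\eta(x)\rangle .$$
If $T>0$, let $\sigma\ne\mathbf 1$ be the sign vector of $\xi$, with zero counted as positive. The estimated credit of $i_\sigma$ minus that of $i_{\mathbf 1}$ is $b_1T-b_2U$. So $i_{\mathbf 1}$ is rejected whenever $T>0$ and $b_1T>b_2U$.

Let $Y'_t=Y_t$ if $Y_t\in Q_1$, and $Y_t'=0$ otherwise. These variables are independent and identically distributed, they are independent of the signs, and they determine $T$. Each $\xi_j$ is a sum as in Lemma B.1 with $q=q_1$, and $\sum_j\xi_j$ is such a sum with $q=1$. By symmetry, $\mathbb ET=\frac12\sum_j\mathbb E|\xi_j|$. Part (a) of the lemma gives
$$\mathbb ET\ge\tfrac12\,\mathbb E\Big|\sum_j\xi_j\Big|\ge\|W\|_2/\sqrt{40}>0 .$$
Part (b), with $J=\max\{q_1,\lceil\kappa\rceil\}$, combines with (3) to give
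$$b_1\mathbb ET\gtrsim\Delta\sum_{t\in I}|W_t|.\tag{4}$$
Changing $Y'_t$ changes $T$ by at most $2|W_t|$. Hence $\operatorname{Var}T\le\|W\|_2^2\le40(\mathbb ET)^2$, by the bounded differences form of the Efron–Stein inequality (Boucheron et al., 2013, Corollary 3.2). The Paley–Zygmund inequality now gives $\mathbb P(T>\mathbb ET/2)\ge1/164$.

*Step 4: The signal from $Q_2$.* Generate the labels with $t\in I$ from the mixture
$$\pi^+=\tfrac12\,\mathrm{Unif}(Q_1)+\tfrac{1-\delta}2\,\mathrm{Unif}(Q_2)+\tfrac\delta2\,\mathrm{Unif}(Q_2^+).$$
Let $I'\subseteq I$ be the set of indices which use the third component. Write $U=U_1+U_2$, where $U_1=\sum_{t\in I'}W_t$. Then
$$b_2\,\mathbb E|U_1|\le\frac{c\Delta}4\sum_{t\in I}|W_t|.$$
By (4) and Markov's inequality, $\mathbb P(b_2|U_1|>b_1\mathbb ET/2)\le1/328$ for small $c$.

Given $(Y_t')_{t\le n}$ and $I'$, which determine $T$ and $U_1$, the variable $U_2$ is symmetric. To see this, reverse the signs of all other active cells, and exchange $(j,+1)$ with $(j,-1)$ in each label $Y_t\in Q_2$ with $t\notin I'$. This preserves the conditional law and negates $U_2$.

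Hence, with probability at least $\frac12(\frac1{164}-\frac1{328})$, we have $b_1T>b_1\mathbb ET/2\ge b_2U$. On this event $i_{\mathbf 1}$ is rejected. ∎

## Appendix C. Upper bounds on the expected risk

We prove Theorem 5. Lemma C.1 controls the neighbourhoods at all scales at once, and Proposition C.2 controls the estimated credits of all rows.

**Lemma C.1** *For $\mu$-almost every $x$, there is a function $H\ge1$ of the training features such that, almost surely,*
$$\|\eta(X_t)-\eta(x)\|_\infty\le H\,(k/n)^\lambda\qquad\text{for all }k\le n\text{ and }t\in S_k(x),$$
*and $\mathbb EH^{\beta+2}\lesssim1$.*

**Proof** Let $R_k$ be the distance from $x$ to its $k$-th nearest neighbour, and put $p_k=\mu(B_{R_k}(x))$. For $p\in(0,1)$, let $r_p=\sup\{r:\mu(B_r(x))\le p\}$. The open ball of radius $r_p$ has mass at most $p$, and the closed ball has mass at least $p$. If $p_k>p$, then the closed ball contains fewer than $k$ training points. The multiplicative Chernoff bound thus gives $\mathbb P(p_k>yk/n)\le e^{-yk/8}$ for $y\ge2$. Summing over $k$, the variable $H_0=\max_knp_k/k$ satisfies $\mathbb P(H_0>y)\le5e^{-y/8}$.

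For $t\in S_k(x)$, Lemma A.2(a) gives
$$\|\eta(X_t)-\eta(x)\|_\infty\le\min\{1,C_\alpha(\theta R_k)^\alpha\}\lesssim p_k^\lambda\le H_0^\lambda(k/n)^\lambda .$$
Take $H$ to be a large constant multiple of $1+H_0^\lambda$. ∎

We treat the two rules together, by specifying a number $\Delta$, a set $\mathcal A$ of *retained* levels, and a number of neighbours $k(m)$ for each $m\in\mathcal A$.

- For the multi-scale rule, put $\Delta=\Delta^*$, $\mathcal A=\{m:\rho_m<1\}$ and $k(m)=k_m$.
- For the $k$-nearest neighbour rule, put $\Delta=\max_{1\le m\le L}E(m,k)$, $\mathcal A=\{m:h(m,k)<1\}$ and $k(m)=k$. This rule also minimises $u_i-\hat G_i$, where now $\hat G_i=\sum_jg_{ij}\hat\eta_k(x)_j$.

Levels range over the powers of two up to $L$. Write $h_m=h(m,k(m))$. By Lemma A.1 and the definitions, both rules satisfy
$$h_m\le3,\quad w_mh_m\le3\Delta,\quad k(m)\ge m\wedge\ell\quad(m\in\mathcal A),\qquad\quad w_m\le\Delta\quad(m\notin\mathcal A).\tag{5}$$
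For the multi-scale rule we also have $h_m\le3\rho_m$ and $\rho_{2m}\ge2^{1-2s}\rho_m$. Hence, for that rule,
$$\sum_{m\in\mathcal A}h_m\lesssim1.\tag{6}$$

**Proposition C.2** *For $\mu$-almost every $x$, the error $D=\max_i|\hat G_i-\sum_jg_{ij}\eta(x)_j|$ satisfies $\mathbb ED^{\beta+2}\lesssim(K\Delta)^{\beta+2}$.*

**Proof** Condition on the features, so that the labels are independent and $H$ is fixed. Write $\eta_j=\eta(x)_j$. For $m\in\mathcal A$, put
$$\bar\eta_{jm}=\mathbb E\,\hat\eta_{k(m)}(x)_j,\qquad Z_{jm}=\sqrt{k(m)}\,\big(\hat\eta_{k(m)}(x)_j-\bar\eta_{jm}\big).$$
Lemma C.1 and the moments of Bernoulli sums give
$$\sum_j\bar\eta_{jm}=1,\quad|\bar\eta_{jm}-\eta_j|\le\frac{Hh_m}m,\quad\mathbb EZ_{jm}^2\le\bar\eta_{jm},\quad\mathbb EZ_{jm}^4\le3\bar\eta_{jm}^2+\frac{\bar\eta_{jm}}{k(m)}.\tag{7}$$

*Step 1: Bias.* Entries whose level is not retained have $|g_{ij}|\le\Delta$. They contribute at most $2\Delta$ to $D$, because $\eta(x)$ and $\hat\eta_k(x)$ are probability vectors. By (5) and (7), a retained entry of level $m$ has bias at most $w_mHh_m/m\le3H\Delta/m$. Therefore
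$$D\le2\Delta+3HK\Delta+\max_i|N_i|,\qquad N_i=\sum_{j:\,m_{ij}\in\mathcal A}\frac{g_{ij}Z_{j,m_{ij}}}{\sqrt{k(m_{ij})}}.$$
Split $N_i=N_i'+N_i''$, where $N_i'$ contains the terms with $m_{ij}\ge\ell$.

*Step 2: Levels $m\ge\ell$.* We have $N'_i=\sum_t(f_{it}(Y_t)-\mathbb Ef_{it}(Y_t))$. Here $f_{it}(j)=g_{ij}\mathbb 1\{t\in S_{k(m_{ij})}(x)\}/k(m_{ij})$ for the indices $j$ appearing in $N_i'$, and $f_{it}(j)=0$ for the others. For the levels concerned, (5) gives $w_m^2/k(m)\le9\Delta^2/\ell$ and $k(m)\ge\ell$. Hence $|f_{it}|\le3\Delta/\ell$, and by (7),
$$\sum_t\mathbb Ef_{it}(Y_t)^2\le\frac{9\Delta^2}\ell\sum_j\Big(\eta_j+\frac{3H}{m_{ij}}\Big)\le\frac{36HK\Delta^2}\ell .$$
Consider any $L$ sums of independent centred terms, each with variance at most $v$ and terms bounded by $b$. By Bernstein's inequality, their largest absolute value has expectation $\lesssim\sqrt{v\ell}+b\ell$ (Boucheron et al., 2013, Chapter 2). It follows that $\mathbb E\max_i|N_i'|\lesssim\sqrt{HK}\,\Delta$.

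*Step 3: Levels $m<\ell$.* In this step all sums are restricted to retained levels below $\ell$. By (5),
$$|N_i''|\le3\Delta\sum_j\frac{|Z_{j,m_{ij}}|}{\sqrt{m_{ij}}}.$$

For the $k$-nearest neighbour rule, $Z_{jm}=Z_j$ does not depend on $m$. By the Cauchy–Schwarz inequality, the sum is at most $(K\sum_jZ_j^2)^{1/2}$ for every $i$. By (7), this has expectation at most $\sqrt K$.

For the multi-scale rule, the inequality $y\le1+y^4$ at $y=\sqrt m\,|Z_{jm}|$ gives $|Z_{jm}|/\sqrt m\le1/m+mZ_{jm}^4$. We use this when $m\eta_j<1$, and obtain a bound which does not depend on $i$:
$$\sum_j\frac{|Z_{j,m_{ij}}|}{\sqrt{m_{ij}}}\le K+\sum_{(j,m):\,m\eta_j\ge1}\frac{|Z_{jm}|}{\sqrt m}+\sum_{(j,m):\,m\eta_j<1}mZ_{jm}^4 .$$
If $m\eta_j\ge1$, then $\bar\eta_{jm}\le4H\eta_j$. Since levels are powers of two, the first sum on the right has expectation at most
$$\sum_j\sum_{m\ge1/\eta_j}2\sqrt{H\eta_j/m}\lesssim\sqrt H\sum_j\eta_j=\sqrt H .$$
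For the second sum, considering whether or not $\bar\eta_{jm}\le2\eta_j$ shows that $\bar\eta_{jm}^2\le4\eta_j^2+2\bar\eta_{jm}|\bar\eta_{jm}-\eta_j|$. By (7), the expectation of the second sum is thus at most
$$12\sum_j\sum_{m<1/\eta_j}m\eta_j^2+\sum_m\Big(6Hh_m+\frac m{k(m)}\Big)\le24+\sum_m(6Hh_m+h_m^2)\lesssim H,$$
where the last inequality uses (6). So both rules satisfy $\mathbb E\max_i|N_i''|\lesssim HK\Delta$.

*Step 4: Concentration.* Changing $Y_t$ changes $\max_i|N_i|$ by at most
$$c_t=2\max\{w_m/k(m):m\in\mathcal A,\ t\in S_{k(m)}(x)\},$$
where an empty maximum is zero. There are at most $\ell+1$ levels, so
$$\sum_tc_t^2\le4\sum_{m\in\mathcal A}\frac{w_m^2}{k(m)}\le36\Delta^2\sum_{m\in\mathcal A}\frac1{m\wedge\ell}\le144\Delta^2 .$$
By McDiarmid's inequality, $\max_i|N_i|$ exceeds its mean by $y\Delta$ with probability at most $e^{-y^2/72}$. Combining the four steps, the conditional expectation of $D^{\beta+2}$ is $\lesssim(HK\Delta)^{\beta+2}$. Now average over the features, using Lemma C.1. ∎

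**Proof of Theorem 5** We use the peeling argument of Audibert and Tsybakov (2007). Write $M(x)=M_\Phi(\eta(x))$ and $y=K\Delta$. The regret at $x$ is at most $2D$, and it is either zero or at least $M(x)$. It is therefore at most $2D\,\mathbb 1\{2D\ge M(x)\}$. By Proposition C.2, its expectation is $\lesssim y\min\{1,(y/M(x))^{\beta+1}\}$.

The margin condition holds for all $\zeta>0$ once $C_\beta$ is replaced by $\max\{C_\beta,\zeta_{\max}^{-\beta}\}$. Hence the expected excess risk is
$$\lesssim y\Big(\mu\{M\le y\}+\sum_{r\ge0}2^{-r(\beta+1)}\mu\{M\le2^{r+1}y\}\Big)\lesssim y^{1+\beta}.\qquad∎$$

## Appendix D. Completing the proofs

**Proof of the upper bounds in Theorems 1 and 3** Let $\Phi\in\mathcal C_F$, and use the decomposition (1). Consider an off-diagonal entry of level $m$. If $2m\le L$, then $g_{ij}>w_{2m}$, so $F(g_{ij})>1/(2m)$. Otherwise $1/m<2/L$. In either case $1/m_{ij}\le2F(g_{ij})+2/L$. The diagonal entry contributes at most $1$, so $K\le5$. Apply Theorem 5. ∎

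**Proof of the upper bound in Theorem 2** Take $w_m=w_m(\Phi)$. Let $g_{ij}$ be $\phi_{1j}-\phi_{ij}$ minus a median of these differences over $j$. Every $\Phi^u$ has a decomposition as in Section 6 with this $g$, and $|g_{ij}|\le w_1=1$.

For each $m$, fewer than $2m$ entries of a row satisfy $|g_{ij}|>w_m$. An entry of level $m$ exceeds $w_{2m}$ in absolute value unless $L<2m$. Each row therefore has at most $4m$ entries of level $m$, and so $K\le4(\ell+1)$. Lemma A.1 gives $\Delta^*\le3\ell^s\Delta(\Phi)$. Apply Theorem 5(1). ∎

**Proof of Corollary 4** Let $A=\max_mmw_m$ and $V=\max_m\sqrt{m\wedge\ell}\,w_m$, so that $1\le V\le A\le L$. We claim that, when $n^s\ge L$,
$$\Delta^*\asymp n^{-s}\max_mw_mm^{1-2s}(m\wedge\ell)^s,\qquad\Delta^{\rm lin}\asymp\Delta_1:=A^{1-2s}V^{2s}n^{-s}.\tag{8}$$
The first formula is Lemma A.1, since $\rho_m\le Ln^{-s}\le1$.

For the second, put $\kappa=(V/\Delta_1)^2$, so that $A(\kappa/n)^\lambda=V/\sqrt\kappa=\Delta_1$. Since $\Delta_1\le A/L\le1$, we have $1\le\kappa\le n$ and $L(\kappa/n)^\lambda\le1$. We also have $\sqrt{\ell/\kappa}\le\sqrt\ell\,L^{-2s}\lesssim1$. Thus, at $\kappa$, truncating either term of $h$ at $1$ changes it by at most a constant factor. It follows that $\max_mE(m,k)\gtrsim\Delta_1$ for every $k$, by the first term of $h$ when $k\ge\kappa$ and by the second when $k\le\kappa$. Taking $k=\lceil\kappa\rceil$ gives $\Delta^{\rm lin}\le3\Delta_1$, which proves (8).

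Part (2) follows from (8) with $w_m=m^{-1/p}$.

For part (1), take $F(y)=\mathbb 1\{y>a\}$, so that $w_m=a$ for $m\ge2$. Then (8) gives the two stated expressions. The matrices in $\mathcal C_F$ are reasonable, have entries in $[0,1]$ and satisfy $\mathrm{Asym}(\Phi)\le a$. So Theorems 1 and 3 give the lower bounds.

Conversely, let $\Phi$ have entries in $[0,1]$ and $\mathrm{Asym}(\Phi)\le a$. Put $g_{ij}=\max_{i'\ne j}\phi_{i'j}-\phi_{ij}$. Then $|g_{ii}|\le1$, and $0\le g_{ij}\le a$ for $i\ne j$. Every off-diagonal entry has level greater than $L/2$, so $K\le3$. Theorem 5 gives the upper bounds. ∎
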